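# A Square-Root Law for the Optimality of Local Projections

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study inference on a horizon-$h$ impulse response in a Gaussian vector autoregression that omits at most $k$ state variables. We compare the conventional local projection (LP) with all other procedures. Relative to LP, the smallest worst-case mean squared error and the squared length of the shortest robust confidence interval both have exact order $(k^2/h)\log(1+h/k^2)$ for $k\ge2$. As $h$ grows, both ratios tend to one if, and only if, $k/\sqrt h\to\infty$. Counting parameters would put this threshold at $k\approx h$. Consequently, conventional VARMA intervals have worst-case coverage tending to zero as $h/k$ grows, even when the VARMA model is correctly specified. Below the threshold, an explicit nonlinear transformation of LP estimates attains the optimal rate. If the omitted states are known not to oscillate, LP can be beaten for $k$ almost as large as $h$.

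## 1 Introduction

The local projection (LP) estimator of Jordà (2005) is noisy, and the main argument for using it is robustness. Montiel Olea, Plagborg-Møller, Qian, and Wolf (2026), henceforth MPQW, make this argument precise. They add a small moving average term to a vector autoregression (VAR) and show that the LP interval keeps its coverage, whereas a conventional VAR interval does so only when it is as wide as the LP interval.

Their worst case ranges over moving averages of arbitrary shape. Economic theory is often more specific: a linearized macroeconomic model typically has finitely many state variables, and hence a VARMA representation of finite order. MPQW leave open whether restricting the misspecification, or estimating a VARMA model, would give reliable intervals that are shorter than LP.

Counting parameters suggests that the gains should be large. In a model with $K$ states, the delta-method variance of the horizon-$h$ response is at most of order $K/h$ times the LP variance. Moreover, a misspecification concentrated at lag $h$, the kind that LP guards against, takes about $h$ states to generate. LP thus appears wasteful unless the number of states is comparable to the horizon.

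This paper shows that the true threshold is the *square root* of the horizon. Suppose the researcher knows that the VAR omits at most $k$ states. We define the efficiency of LP as the best worst-case performance of any procedure divided by that of LP, where performance is mean squared error (MSE) or squared interval length. The efficiency has exact order

$$\frac{k^2}{h}\log\Big(1+\frac{h}{k^2}\Big).$$

It tends to one if and only if $k/\sqrt h\to\infty$. Beyond the square root, knowing the number of states therefore does not even improve the constant.

Three further results follow. First, the lower bound on interval length has the same order when the VAR happens to be exactly right, so pre-testing cannot escape it. Second, conventional VARMA intervals are too short to be valid, and their worst-case coverage tends to zero as $h/k\to\infty$. Two omitted states suffice for this. Third, the quadratic cost of states comes from cycles. If the omitted states have nonnegative real roots, the efficiency of LP is at most of order $k\log(h)/h$.

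The lower bound builds a spike at lag $h$ from a few damped cycles with random frequencies, and shows that the data cannot tell the imitation from the original. The upper bound rests on a counting lemma. In the cosine transform of any $K$-state impulse response, the numbers of large positive and large negative coefficients differ by at most $K$. Thresholding the transform therefore causes little bias, even though the transform need not be sparse.

**Literature.** Xu (2026) shows that LP can attain the semiparametric efficiency bound when the lag order diverges. We determine how small a finite-dimensional model can be while LP remains optimal. Li, Plagborg-Møller, and Wolf (2024) compare estimators by simulation, and Nemtyrev and Boldea (2026), Chen, Pesavento, and Vonnak (2026), and Guo, Wang, and Xu (2026) propose alternatives to LP with lower variance. Our lower bounds apply to every procedure. The theory of Donoho (1994) and Armstrong and Kolesár (2018) does not cover our problem, because the set of $k$-state models is not convex. Andrews and Cheng (2012) study size distortions from nearly cancelling roots in the ARMA(1,1) model.

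The same rate governs estimation of the normalized sum of a sparse Gaussian mean vector (Cai and Low, 2004; Collier, Comminges, and Tsybakov, 2017), and our choice of threshold comes from that literature. Those results require sparsity in a known basis, whereas our roots may be damped, repeated, or arbitrarily close together.

The closest mathematical work concerns signals that satisfy an unknown linear recurrence of order $K$. For pointwise MSE, Ostrovskii et al. (2018) obtain an upper bound of order $(K^3+K^2\log h)/h$. Harchaoui et al. (2015) obtain a lower bound of order $K^2\log(h)/h$ for a related class when $K$ is small. Appendix A gives the exact rate at the center of the observation window, for all $K\ge2$.

We borrow several tools. Our preliminary filter is an estimated version of the Christoffel-function filter of Ostrovskii (2024), computed as in singular spectrum analysis (Golyandina, Nekrutkin, and Zhigljavsky, 2001). The rational structure of Fourier transforms of exponential sums is used by Derevianko, Plonka, and Petz (2023), and our crossing count is in the spirit of Spijker (1991). The lower bound uses the $\chi^2$ method for mixtures (Ingster and Suslina, 2003).

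**Outline.** Section 2 sets up the model and the efficiency criteria. Section 3 states the square-root law and its consequences for VARMA inference. Section 4 constructs procedures that beat LP. Section 5 concludes. Proofs not given in the text are in Appendix B.

**Notation.** As in MPQW, the sample size $T$ tends to infinity with the horizon fixed. Limits in $h$ and $k$ are taken afterwards. The positive constants $c$, $C$, and $h_0$ may change between appearances. They may depend on the VAR parameters and the confidence level, but never on $h$ or $k$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or $\ell^2$ norm and inner product, and $e_i$ for a unit vector. The standard normal density, distribution function, and quantiles are $\phi$, $\Phi$, and $z_{\cdot}$.

## 2 Framework

### 2.1 Model and assumptions

The $n$-dimensional data follow the locally misspecified VAR of MPQW,

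$$y_t=\sum_{\ell=1}^pA_\ell y_{t-\ell}+H[I+T^{-1/2}\alpha(L)]\varepsilon_t,\qquad \alpha(L)=\sum_{\ell\ge1}\alpha_\ell L^\ell, \tag{2.1}$$

with $m$ shocks $\varepsilon_t$. We want the response of variable $i^*$ to shock $j^*$.

**Assumption 2.1.** *The process $y_t$ is the stationary solution of (2.1), and:*

i) *$\varepsilon_t$ is i.i.d. $N(0,D)$, with $D=\operatorname{diag}(\sigma_1^2,\dots,\sigma_m^2)$ positive definite.*

ii) *$I-\sum_\ell A_\ell z^\ell$ is nonsingular for $|z|\le1$. Its inverse is $\sum_{s\ge0}\Psi_sz^s$.*

iii) *The first $j^*$ rows of $H$ equal $(\tilde H,0)$, with $\tilde H$ unit lower triangular.*

iv) *$HDH'$ is nonsingular.*

Only the lower bounds use normality. The impulse response is

$$\theta_{h,T}=\theta_h^0+T^{-1/2}\sum_{\ell=1}^h e_{i^*}'\Psi_{h-\ell}H\alpha_\ell e_{j^*},\qquad \theta_h^0=e_{i^*}'\Psi_hHe_{j^*}.$$

**Omitted states.** Let $\mathcal A_k$ be the set of lag polynomials with

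$$\alpha_\ell=\Lambda F^{\ell-1}\Gamma,$$

where $F$ is a real $k\times k$ matrix with spectral radius below one, and $\Lambda$ and $\Gamma$ are arbitrary real matrices. Thus $\alpha(L)\varepsilon_t=\Lambda s_{t-1}$ for a latent vector $s_t=Fs_{t-1}+\Gamma\varepsilon_t$. We restrict the number of omitted states but not their size.

Let $\mathcal X_K$ be the set of real sequences $x_\ell=b_1'G^{\ell-1}b_2$, $\ell\ge1$, where $G$ is any real $K\times K$ matrix. Stacking $p$ lags of $y_t$ with $s_t$ shows that $(\theta_{\ell,T})_{\ell\ge1}\in\mathcal X_K$ for $K=np+k$. The eigenvalues of $G$ are those of $F$ and of the VAR companion matrix.

### 2.2 Estimators and efficiency

The LP estimator $\hat\beta_\ell$ is the coefficient on $y_{j^*,t}$ in a regression of $y_{i^*,t+\ell}$ on $y_{1,t},\dots,y_{j^*,t}$ and $p$ lags of $y_t$. Define

$$g_s=\sigma_{j^*}^{-1}D^{1/2}H'\Psi_s'e_{i^*},$$

and let $\bar g_s$ be $g_s$ with its first $j^*$ entries set to zero. Stack horizons $1,\dots,2h-1$ in vectors $\hat\beta$ and $\theta_T$. MPQW (Proposition 3.1, Corollary A.2, and equation C.2) prove that, for every absolutely summable $\alpha$,

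$$\sqrt T(\hat\beta-\theta_T)\overset d\to N(0,V),\qquad V_{\ell\ell'}=\bar g_\ell'\bar g_{\ell'}+\sum_{s=1}^{\min\{\ell,\ell'\}}g_{\ell-s}'g_{\ell'-s}. \tag{2.2}$$

The usual plug-in estimate of $V$ is consistent. Write $V_h=V_{hh}$.

By Assumption 2.1, $\|\sum_sg_se^{\mathrm i\omega s}\|^2$ lies between two positive constants $\underline v$ and $\bar v$. The matrix $V$ is dominated by the autocovariance matrix of the stationary moving average with coefficients $g_s$, and it is nonsingular because $g_0\ne0$. Hence

$$\lambda_{\max}(V)\le\bar v,\qquad \|g_0\|^2\le V_h\to V_\infty\equiv\sum_{s\ge0}\|g_s\|^2\quad(h\to\infty). \tag{2.3}$$

For any estimator $\hat\theta$ and closed interval $\mathrm{CI}$, possibly randomized, define

$$\begin{aligned}
\operatorname{aMSE}(\hat\theta;\alpha)&=\sup_{B>0}\limsup_{T}E_\alpha\min\{T(\hat\theta-\theta_{h,T})^2,B\},\\
\operatorname{aLen}(\mathrm{CI};\alpha)&=\sup_{B>0}\limsup_{T}E_\alpha\min\{\sqrt T\,|\mathrm{CI}|,B\},\\
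\operatorname{cover}(\mathrm{CI})&=\inf_{\alpha\in\mathcal A_k}\liminf_{T}P_\alpha(\theta_{h,T}\in\mathrm{CI}).
\end{aligned}$$

Fix $a\in(0,1)$ and call an interval *robust* if $\operatorname{cover}(\mathrm{CI})\ge1-a$. The two efficiencies of LP are

$$\operatorname{eff}_{\rm MSE}(h,k)=\inf_{\hat\theta}\sup_{\alpha\in\mathcal A_k}\frac{\operatorname{aMSE}(\hat\theta;\alpha)}{V_h},\qquad
\operatorname{eff}_{\rm CI}(h,k)=\inf_{\text{robust CI}}\ \sup_{\alpha\in\mathcal A_k}\frac{\operatorname{aLen}(\mathrm{CI};\alpha)^2}{4z_{1-a/2}^2V_h}.$$

Both are at most one by (2.2). Competitors are allowed to know the VAR parameters, which strengthens the lower bounds. The rate-optimal procedure in Section 4 does not use this knowledge.

## 3 Efficient local projections, fragile VARMAs

### 3.1 The square-root law

Let $\rho(\kappa)=\kappa\log(1+1/\kappa)$. This function is concave and increases from 0 to 1 on $(0,\infty)$. The following is the main result.

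**Proposition 3.1.** *Impose Assumption 2.1, and let $\operatorname{eff}$ be either $\operatorname{eff}_{\rm MSE}$ or $\operatorname{eff}_{\rm CI}$.*

i) *For all $h\ge h_0$ and $k\ge2$,*
$$c\,\rho(k^2/h)\le\operatorname{eff}(h,k)\le C\,\rho(k^2/h).$$

ii) *Along any sequence with $h\to\infty$ and $k\ge2$,*
$$\operatorname{eff}(h,k)\to1\quad\text{if and only if}\quad k^2/h\to\infty.$$

*Proof.* See Appendix B.6. ∎

There are three regimes. If $k/\sqrt h\to0$, LP can be beaten by an arbitrarily large factor. If $k$ is proportional to $\sqrt h$, it can be beaten by a constant factor only. If $k/\sqrt h\to\infty$, it cannot be beaten at all to first order.

### 3.2 Why a few states suffice

The idea is easiest to see when the VAR is scalar white noise. In the limit, the researcher observes each $\alpha_\ell$ with independent standard normal error and wants $\alpha_h$. The hardest alternative is a spike, $\alpha_\ell=\mu\,1(\ell=h)$, which requires $h$ states.

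Now average $q$ slowly damped cosines $\mu\cos(\omega(\ell-h))$ with random frequencies. This requires only $2q$ states. All the cosines peak at lag $h$, so the average there is exactly $\mu$. At the other lags they add noise with variance of order $\mu^2/q$. The damping leaves of order $h$ informative lags, and these cannot reveal a change in variance much smaller than $1/\sqrt h$. The imitation should therefore succeed when $q\gg\sqrt h$.

We now make this precise for a general VAR. Given a sequence $w=(w_\ell)_{\ell\ge1}$ of $m$-vectors, set $\alpha_\ell=\sigma_{j^*}^{-1}D^{1/2}w_\ell e_{j^*}'$. Then

$$\sqrt T(\theta_{h,T}-\theta_h^0)=\sum_{\ell=1}^hg_{h-\ell}'w_\ell. \tag{3.1}$$

With $r=e^{-1/h}$, define

$$\gamma(\omega)=\sum_{s=0}^{h-1}r^{-s}g_se^{\mathrm i\omega s},\qquad
\psi_\ell(\omega)=r^{\ell-h}\,\frac{\operatorname{Re}\{\gamma(\omega)e^{\mathrm i\omega(\ell-h)}\}}{\|\gamma(\omega)\|^2}.$$

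Let $\mathsf p$ be the density on $[0,\pi]$ proportional to $\|\gamma\|^2$. Cut $[0,\pi]$ into $q$ intervals of equal probability. Independently for each $l$, draw $\omega_l$ from $\mathsf p$ conditioned on the $l$-th interval. Set

$$w=\frac\mu q\sum_{l=1}^q\psi(\omega_l),\qquad\text{so that}\qquad Ew=\mu\bar\psi,\quad \bar\psi=\int_0^\pi\psi(\omega)\mathsf p(\omega)\,d\omega. \tag{3.2}$$

For a lower bound, we may let the researcher observe $y_{1-p},\dots,y_0$ and the errors

$$\zeta_t=D^{-1/2}[I+T^{-1/2}\alpha(L)]\varepsilon_t,\qquad t=1,\dots,T,$$

since the data are a function of these. Let $P_{\mu,T}$ be their marginal law when $w$ is drawn from (3.2), and $Q_{\mu,T}$ their law when $w=\mu\bar\psi$.

**Proposition 3.2.** *Impose Assumption 2.1. Let $h\ge h_0$ and $1\le q\le h^{2/3}$.*

i) *Every draw in (3.2) gives $\alpha\in\mathcal A_{2q}$. For every draw, and also for $w=\mu\bar\psi$, we have $\theta_{h,T}=\theta_h^0+\mu/\sqrt T$.*

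ii) *The family $\{Q_{\mu,T}\}_{\mu\in\mathbb R}$ is locally asymptotically normal with information $I_h=\|\bar\psi\|^2$, and $I_h\to1/V_\infty$ as $h\to\infty$.*

iii) *For every $\mu\in\mathbb R$,*
$$\limsup_T\chi^2(P_{\mu,T}\,\|\,Q_{\mu,T})\le\exp\Big\{C\mu^4\frac h{q^2}\,e^{C\mu^2h/q^2}\Big\}-1.$$

*Proof.* See Appendix B.1. ∎

Part (ii) says that LP is efficient in the family $Q_{\mu,T}$ at long horizons. Part (iii) says that $2q$ states reproduce this family when $q\gg\sqrt h$.

The roots used have modulus $e^{-1/h}$, which is about 0.95 when $h=20$. Their frequencies are drawn, approximately, from the spectral density of the outcome variable. In the norm used by MPQW, the misspecification has size $\|w\|\le C|\mu|\sqrt{h/q}$.

### 3.3 Consequences for confidence intervals

One might hope for a robust interval that is short at least when the VAR is correct. The next result limits that hope.

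**Corollary 3.1.** *Impose Assumption 2.1.*

i) *For each $\delta\in(0,1)$ there is $c_\delta>0$ such that, for all $h\ge h_0$ and $k\ge2$, every interval satisfies*
$$\operatorname{aLen}(\mathrm{CI};0)\ge c_\delta\,\{\operatorname{cover}(\mathrm{CI})-\delta\}\sqrt{\rho(k^2/h)}.$$

ii) *If $h\to\infty$ and $k^2/h\to\infty$, then every sequence of robust intervals satisfies*
$$\liminf\frac{\operatorname{aLen}(\mathrm{CI};0)}{2z_{1-a/2}\sqrt{V_h}}\ge\frac{(1-a)z_{1-a}+\phi(z_{1-a})}{z_{1-a/2}}.$$

*Proof.* See Appendix B.2. ∎

The constant in part (ii) is the bound of Pratt (1961) for an unrestricted normal mean. It equals 0.81 for 90% intervals.

**VARMA standard errors.** Consider a parametric model $y_t=\Theta(L;\vartheta)u_t$, with $u_t$ i.i.d. $N(0,I_n)$ and

$$\Theta(z;\vartheta)=\Theta_0+zB_1(I-zG)^{-1}B_2.$$

Here $G$ is $K\times K$ and stable, $\Theta(z)$ is nonsingular for $|z|\le1$, and $\Theta_0$ is lower triangular with positive diagonal. All matrices are differentiable in $\vartheta$. The impulse responses $\theta_\ell(\vartheta)$ are the coefficients of $e_{i^*}'\Theta(z)e_{j^*}/\Theta_{0,j^*j^*}$.

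Let a dot denote the derivative in a direction $\dot\vartheta$, and let $\mathcal I(\dot\vartheta)$ be the asymptotic Gaussian information per observation in that direction. The delta-method variance is

$$W_h(\vartheta)=\sup_{\mathcal I(\dot\vartheta)>0}\dot\theta_h^2/\mathcal I(\dot\vartheta).$$

This is the usual inverse-information formula when the information matrix is nonsingular.

**Proposition 3.3.** *Let $v(\vartheta)=\max_\omega\|e_{i^*}'\Theta(e^{\mathrm i\omega})\|^2/\Theta_{0,j^*j^*}^2$. For every $\vartheta$ and $h\ge1$,*
$$W_h(\vartheta)\le2Kv(\vartheta)/h.$$

*Proof.* See Appendix B.3. ∎

**Corollary 3.2.** *Impose Assumption 2.1 and fit a model with $K=np+k$ states, $k\ge2$. Suppose that, when $\alpha=0$, the estimate satisfies $P(v(\hat\vartheta)\le v')\to1$ for some $v'$ not depending on $(h,k)$. Then any interval with half-length $z_{1-a/2}\{W_h(\hat\vartheta)/T\}^{1/2}$ satisfies*
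$$\operatorname{cover}(\mathrm{CI})\to0\quad\text{as }h/k\to\infty.$$

*Proof.* Proposition 3.3 gives $\operatorname{aLen}(\mathrm{CI};0)\le C\sqrt{v'k/h}$. Bernoulli's inequality gives

$$\rho(k^2/h)\ge(k/h)\log(1+h/k). \tag{3.3}$$

Corollary 3.1(i) then implies $\limsup\operatorname{cover}(\mathrm{CI})\le\delta$ for every $\delta\in(0,1)$. ∎

The condition on $v(\hat\vartheta)$ holds with $v'=2\bar v$ if the fitted spectral density is uniformly consistent. The failure occurs even when the fitted model contains the true distribution. The delta method treats the roots as well determined, while in (2.1) the data do not locate the omitted roots.

## 4 Inference below the threshold

### 4.1 A rate-optimal procedure

In view of (2.2), we first treat the problem of estimating $x_h$ from

$$Y_\ell=x_\ell+Z_\ell,\quad \ell=1,\dots,2h-1,\qquad x\in\mathcal X_K,\quad Z\sim N(0,V). \tag{4.1}$$

Here $V$ is any known positive definite matrix, with largest eigenvalue $v$ and $V_h=V_{hh}$. Let $N=\lceil h/2\rceil$ and suppose $K\le N$.

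**A counting lemma.** For $d=(d_t)_{|t|<N}$, define the cosine transform

$$(\mathcal Cd)_j=N^{-1/2}\sum_{|t|<N}d_t\cos(t\omega_j),\qquad \omega_j=\frac{\pi(j-1/2)}N,\quad j=1,\dots,N.$$

Summing geometric series shows that the rows of $\mathcal C$ are orthonormal and that $d_0=N^{-1/2}\sum_j(\mathcal Cd)_j$.

**Lemma 4.1.** *Let $d_t=b_1'G^{t+N-1}b_2$ for $|t|<N$, with $G$ real and $K\times K$, and let $u=\mathcal Cd$. If $f$ is odd, nondecreasing, continuously differentiable, and bounded by $\tau$, then*
$$\Big|\sum_{j=1}^Nf(u_j)\Big|\le K\tau.$$

*Proof.* By continuity in $G$, we may assume that its eigenvalues are distinct, nonzero, and off the unit circle. Then $d_t$ is a linear combination of $K$ powers $\lambda^t$. Since $\cos(N\omega_j)=0$, the Christoffel–Darboux formula for Chebyshev polynomials gives

$$\sum_{|t|<N}\lambda^t\cos(t\omega_j)=(-1)^{j-1}\frac{(\lambda^N+\lambda^{-N})\sin\omega_j}{\lambda+\lambda^{-1}-2\cos\omega_j}.$$

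Hence $u_j=(-1)^{j-1}R(\omega_j)$, where $R$ is odd and continuous and is a ratio of real trigonometric polynomials of degree at most $K$.

Extend the grid to $j=1-N,\dots,N$, so that $\omega_{1-j}=-\omega_j$. For $s>0$ different from all $|u_j|$, oddness of $R$ gives

$$\#\{j:u_j>s\}-\#\{j:u_j<-s\}=\sum_{j=1-N}^N(-1)^{j-1}1\{R(\omega_j)>s\}.$$

Because $R(0)=0$, the equation $R=s$ has at most $2K$ solutions on the circle. The grid points with $R>s$ therefore form at most $K$ blocks of cyclically consecutive points. Signs alternate within a block, so each block contributes at most one in absolute value. Multiplying by $f'(s)$ and integrating over $s>0$ proves the claim. ∎

The lemma controls the bias from thresholding, whatever the size of the signal. To control the variance, we first remove the strong part of the signal with a filter.

**The filter.** Let $\mathcal H(x)$ be the Hankel matrix with entries $x_{h+i+j}$, for $0\le i<N$ and $2-2N\le j<N$. Its rank is at most $K$ when $x\in\mathcal X_K$. For an $N\times N$ orthogonal projection $\Pi$ and $|t|<N$, define

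$$(\mathcal L_\Pi x)_t=\frac1N\sum_{i=0}^{N-1}[\Pi\mathcal H(x)]_{i,t-i}=\frac1N\sum_{i,i'=0}^{N-1}\Pi_{ii'}\,x_{h+t-i+i'}.$$

With $\Pi^\perp=I-\Pi$, we have $(\mathcal L_\Pi x)_t+(\mathcal L_{\Pi^\perp}x)_t=x_{h+t}$.

**The estimator.** Fix $\eta\in(0,1/2]$ and $\tau>0$. Let $\sigma^2=2v$ and $\operatorname{clip}_\tau(u)=\max\{-\tau,\min\{u,\tau\}\}$.

1. Draw $U\sim N(0,V)$ independently of $Y$, and form
$$Y^{(1)}=Y+\sqrt{\tfrac{1-\eta}\eta}\,U,\qquad Y^{(2)}=Y-\sqrt{\tfrac\eta{1-\eta}}\,U.$$
These are independent, with mean $x$ and covariances $V/\eta$ and $V/(1-\eta)$.

2. Let $\Pi$ project onto the $K$ leading left singular vectors of $\mathcal H(Y^{(1)})$, and let $\mathcal B=\mathcal C\mathcal L_{\Pi^\perp}$.

3. With $\tilde U\sim N(0,\sigma^2I-\mathcal BV\mathcal B'/(1-\eta))$, report
$$\hat x_h=Y_h^{(2)}-\frac\sigma{\sqrt N}\sum_{j=1}^NE_{\tilde U}\operatorname{clip}_\tau\Big(\frac{(\mathcal BY^{(2)}+\tilde U)_j}\sigma\Big).$$

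The proof below shows that the covariance of $\tilde U$ is positive semidefinite. Each expectation is a univariate normal integral. The procedure thus requires one singular value decomposition and one cosine transform, and no VARMA model is fitted.

**Proposition 4.1.** *Let $\pi_\tau=2\Phi(\tau)-1$. In model (4.1), for every $x\in\mathcal X_K$,*

$$\sqrt{E(\hat x_h-x_h)^2}\le\Big\{\frac{(1-\pi_\tau)^2V_h}{1-\eta}+2v\min(\tau^2,e^{-\tau^2/2})+\frac{4vK^2\tau^2}h\Big\}^{1/2}+14\sqrt{\frac{vK\log(3h)}{\eta h}}. \tag{4.2}$$

*Proof.* See Appendix B.4. ∎

For the feasible version, apply the procedure to $Y=\sqrt T\hat\beta$ with an estimate $\hat V$ in place of $V$, and report $\hat\theta_h=\hat x_h/\sqrt T$.

**Corollary 4.1.** *Consider any sequence of data generating processes whose impulse responses lie in $\mathcal X_K$, with $K^2\le h$. Suppose $\sqrt T(\hat\beta-\theta_T)\overset d\to N(0,V)$ and $\hat V\overset p\to V$, with $V$ nonsingular. Set $\eta=1/2$ and $\tau^2=2\log(1+h/K^2)$. Then, with $C_0=1500$, the asymptotic MSE of $\hat\theta_h$ is at most $C_0v\rho(K^2/h)$, and the interval*

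$$\hat\theta_h\pm\sqrt{C_0\lambda_{\max}(\hat V)\rho(K^2/h)/(aT)}$$

*has asymptotic coverage at least $1-a$.*

*Proof.* See Appendix B.5. ∎

The corollary does not use Assumption 2.1. It applies to omitted states of any strength, to non-normal or heteroskedastic shocks, and to other identification schemes, as long as the LP estimates are asymptotically normal with a consistently estimable covariance. The constant $C_0$ is crude and serves only to establish the rate.

### 4.2 States that do not oscillate

The lower bound used complex roots, and this is essential. Let $\mathcal A_k^+$ be the subset of $\mathcal A_k$ in which all eigenvalues of $F$ lie in $[0,1)$. The VAR itself may still have complex roots.

**Proposition 4.2.** *Impose Assumption 2.1 and replace $\mathcal A_k$ by $\mathcal A_k^+$. For $h\ge h_0$ and $k\ge1$, both efficiencies of LP are at most $Ck\log(h)/h$.*

*Proof.* See Appendix B.7. ∎

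Without cycles, the efficiency of LP tends to zero whenever $k=o(h/\log h)$. The procedure replaces thresholding by linear smoothing across horizons.

## 5 Conclusion

The results have three implications.

1. Belief in a finite-dimensional structural model is not by itself a reason to abandon LP. If the number of omitted states may be large relative to $\sqrt h$, no procedure improves on LP in the worst case.

2. Replacing a VAR by a VARMA model does not restore coverage at long horizons. Conventional VARMA variances grow linearly in the number of states, while the variance that robust inference must allow for grows roughly quadratically.

3. Shorter robust intervals exist if the omitted states are very few, or if they are known not to oscillate.

Our results hold the VAR parameters fixed and take $T\to\infty$ before $h\to\infty$. They do not determine the exact efficiency when $k$ is proportional to $\sqrt h$, and they do not cover unit roots in the VAR. Calibrating the procedures of Section 4 for the horizons used in practice also remains to be done.

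## Appendix A Further theoretical results

The same arguments solve the pointwise estimation problem for a signal that satisfies an unknown linear recurrence.

**Corollary A.1.** *In model (4.1) with $V=I$, $h\ge h_0$, and any $K\ge2$, the minimax MSE for $x_h$ lies between $c\rho(K^2/h)$ and $C\rho(K^2/h)$, with absolute constants. As $h\to\infty$, it tends to one if and only if $K^2/h\to\infty$.*

*Proof.* The upper bounds are derived from (4.2) in Appendices B.5 and B.6. For the lower bounds, use (3.2) with $m=1$ and $g_s=1(s=0)$, and let the researcher observe the whole sequence $w$ in standard Gaussian noise. Then (B.2) holds without a limit, and the family $w=\mu\bar\psi$ is exactly a normal location model. The arguments of Appendices B.1, B.2, and B.6 apply unchanged. ∎

## Appendix B Proofs

### B.1 Proof of Proposition 3.2

*Step 1: the cycles.* Since $1\le r^{-s}\le e$ for $s<h$, dominated convergence shows that $\gamma(\omega)\to\sum_sg_se^{\mathrm i\omega s}$ uniformly as $h\to\infty$. Thus $\underline v/2\le\|\gamma\|^2\le2\bar v$ for $h\ge h_0$. By Parseval's identity, $\mathsf p=\|\gamma\|^2/(\pi\nu)$, where $\nu=\sum_{s<h}r^{-2s}\|g_s\|^2$.

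Each $\psi(\omega)$ is generated by two states, with transition matrix $r$ times a rotation. Moreover,

$$\sum_{\ell=1}^hg_{h-\ell}'\psi_\ell(\omega)=\frac{\operatorname{Re}\{\overline{\gamma(\omega)}'\gamma(\omega)\}}{\|\gamma(\omega)\|^2}=1.$$

Together with (3.1), this proves (i). Integration gives $\bar\psi_\ell=r^{-2(h-\ell)}g_{h-\ell}/\nu$ for $\ell\le h$, and $\bar\psi_\ell=0$ otherwise. Hence

$$I_h=\nu^{-2}\sum_{s<h}r^{-4s}\|g_s\|^2\to1/V_\infty.$$

*Step 2: the likelihood.* Standardize the initial values $y_{1-p},\dots,y_0$ by their covariance under $w=0$, which is nonsingular. The observed vector $X$ is then $M_0+T^{-1/2}M_1(w)$ applied to the sequence of standardized shocks. Here $M_0M_0'=I$ and $M_1$ is linear in $w$. Young's inequality gives $\|M_1(w)\|_{\rm op}\le C\sum_\ell\|w_\ell\|$. The covariance of $X$ is therefore

$$\Omega(w)=I+T^{-1/2}\mathcal E(w)+O(T^{-1}),\qquad \mathcal E=M_0M_1'+M_1M_0',$$

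in operator norm, uniformly over $\ell^1$-bounded sets of $w$.

Apart from $np$ rows and columns, $\mathcal E(w)$ is symmetric and block Toeplitz. Its diagonal blocks are zero, and its block at lag $\ell\ge1$ is $w_\ell e_{j^*}'$. Consequently,

$$T^{-1}\operatorname{tr}\{\mathcal E(w)\mathcal E(\tilde w)\}\to2\langle w,\tilde w\rangle. \tag{B.1}$$

With $\Delta=\Omega(\mu\bar\psi)-I$, a Taylor expansion under $Q_{0,T}$ gives

$$\begin{aligned}\log\frac{dQ_{\mu,T}}{dQ_{0,T}}&=\tfrac12(X'\Delta X-\operatorname{tr}\Delta)-\tfrac14\operatorname{tr}\Delta^2+o_p(1)\\
&=\mu\,\frac{X'\mathcal E(\bar\psi)X-\operatorname{tr}\mathcal E(\bar\psi)}{2\sqrt T}-\frac{\mu^2I_h}2+o_p(1).\end{aligned}$$

The fraction multiplying $\mu$ is a centered Gaussian quadratic form. Its variance tends to $I_h$ by (B.1), and its eigenvalues tend to zero uniformly. It therefore converges to $N(0,I_h)$, which proves (ii).

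Next let $p_w$ be the density of $X$, and write $\Delta_i=\Omega(w_0)^{-1/2}\Omega(w_i)\Omega(w_0)^{-1/2}-I$ for three sequences $w_0,w_1,w_2$. For large $T$, Gaussian integration and (B.1) give

$$\int\frac{p_{w_1}p_{w_2}}{p_{w_0}}=\det(I-\Delta_1\Delta_2)^{-1/2}\to\exp\langle w_1-w_0,\,w_2-w_0\rangle. \tag{B.2}$$

The left side is bounded uniformly over $\ell^1$-bounded sets, since $\|\Delta_1\Delta_2\|_{\rm op}=O(1/T)$ and the dimension is $O(T)$.

Let $S=\sum_l\{\psi(\omega_l)-E\psi(\omega_l)\}$, and let $\tilde S$ be an independent copy. Dominated convergence yields

$$1+\chi^2(P_{\mu,T}\,\|\,Q_{\mu,T})\to E\exp\{\mu^2q^{-2}\langle S,\tilde S\rangle\}. \tag{B.3}$$

*Step 3: bounding (B.3).* For $\omega,\tilde\omega\in[0,\pi]$, summing geometric series gives

$$|\langle\psi(\omega),\psi(\tilde\omega)\rangle|\le\sum_\pm\frac C{|1-r^2e^{\mathrm i(\omega\pm\tilde\omega)}|}\le\frac C{1/h+|\omega-\tilde\omega|}.$$

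The second inequality uses the fact that $\omega+\tilde\omega$ is at distance at least $|\omega-\tilde\omega|$ from $2\pi\mathbb Z$.

Each of the $q$ intervals has length at least $c/q$, because $\mathsf p\le C$. For every $\omega$ and every choice of one frequency per interval, it follows that

$$\sum_{l=1}^q|\langle\psi(\omega),\psi(\omega_l)\rangle|\le C\{h+q\log(2q)\}\le Ch.$$

This bound is preserved by averaging over the frequencies. Hence $|\langle\psi(\omega),\tilde S\rangle|\le Ch$ for all $\omega$. Summing over the $q$ terms of $\tilde S$ gives $\|\tilde S\|^2\le Cqh$.

Condition on $\tilde S$. The variables $\xi_l=\langle\psi(\omega_l)-E\psi(\omega_l),\tilde S\rangle$ are independent, centered, and bounded by $Ch$. By the Cauchy–Schwarz inequality and Parseval's identity,

$$\sum_lE\xi_l^2\le q\int_0^\pi\langle\psi(\omega),\tilde S\rangle^2\mathsf p(\omega)\,d\omega\le\frac q{\pi\nu}\int_0^\pi\Big\|\sum_\ell r^{\ell-h}e^{\mathrm i\omega\ell}\tilde S_\ell\Big\|^2d\omega\le Cq\|\tilde S\|^2\le Cq^2h.$$

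Using $e^u\le1+u+u^2e^{|u|}/2$, we obtain

$$\prod_lE\exp(\mu^2q^{-2}\xi_l)\le\exp\{C\mu^4hq^{-2}e^{C\mu^2h/q^2}\}.$$

This holds for every $\tilde S$, so (iii) follows from (B.3). ∎

### B.2 Proof of Corollary 3.1

Take $q=\min\{\lfloor k/2\rfloor,\lfloor h^{2/3}\rfloor\}$ and $\kappa=q^2/h$. For $h\ge h_0$, either $q\ge k/3$ or $\kappa\ge1$. In both cases $\rho(\kappa)\ge\rho(k^2/h)/9$.

Let $\mathcal J=\sqrt T(\mathrm{CI}-\theta_h^0)$. Proposition 3.2(i) and Fatou's lemma give

$$\liminf_TP_{\mu,T}(\mu\in\mathcal J)\ge\operatorname{cover}(\mathrm{CI}). \tag{B.4}$$

Fubini's theorem and Fatou's lemma give, for every $M>0$,

$$\operatorname{aLen}(\mathrm{CI};0)\ge\int_{-M}^M\liminf_TQ_{0,T}(\mu\in\mathcal J)\,d\mu. \tag{B.5}$$

(i) Suppose $\mu^2\le t\rho(\kappa)$. The exponent in Proposition 3.2(iii) is then at most

$$Ct^2\kappa\log^2(1+1/\kappa)\,(1+1/\kappa)^{Ct}.$$

When $Ct\le1/2$, this is $O(t^2)$ uniformly in $\kappa>0$. Also, by (B.2),

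$$\chi^2(Q_{\mu,T}\,\|\,Q_{0,T})\to e^{\mu^2I_h}-1=O(t).$$

Total variation distance is at most $\sqrt{\chi^2}/2$. For a small enough $t$ depending on $\delta$, the limiting distance between $P_{\mu,T}$ and $Q_{0,T}$ is therefore at most $\delta$. Combine (B.4) and (B.5) with $M=\sqrt{t\rho(\kappa)}$.

(ii) Now $\kappa\to\infty$. For fixed $M$, Proposition 3.2(iii) gives

$$\delta_h\equiv\sup_{|\mu|\le M}\limsup_T\|P_{\mu,T}-Q_{\mu,T}\|_{\rm TV}\to0. \tag{B.6}$$

The test that rejects $Q_{\mu,T}$ when $\mu\notin\mathcal J$ has asymptotic level at most $a+\delta_h$. Local asymptotic normality and the Neyman–Pearson lemma imply

$$\liminf_TQ_{0,T}(\mu\in\mathcal J)\ge\Phi(z_{1-a-\delta_h}-|\mu|\sqrt{I_h}).$$

Insert this in (B.5), let $h\to\infty$ and then $M\to\infty$, and use $\int_0^\infty\Phi(z-u)\,du=z\Phi(z)+\phi(z)$. ∎

### B.3 Proof of Proposition 3.3

Write $\Theta(z)^{-1}\dot\Theta(z)=E(z)=\sum_{\ell\ge0}E_\ell z^\ell$. The matrix $E_0$ is lower triangular. Whittle's formula for the information therefore gives

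$$\mathcal I(\dot\vartheta)=\frac1{4\pi}\int_{-\pi}^\pi\|E(e^{\mathrm i\omega})+E(e^{\mathrm i\omega})^*\|_F^2\,d\omega=\tfrac12\|E_0+E_0'\|_F^2+\sum_{\ell\ge1}\|E_\ell\|_F^2\ge\sum_{\ell\ge0}\|E_\ell\|_F^2.$$

The derivatives $\dot\theta_\ell$ have generating function

$$e_{i^*}'\Theta(z)\{E(z)-E_{0,j^*j^*}I\}e_{j^*}/\Theta_{0,j^*j^*}.$$

Parseval's identity yields $\sum_\ell\dot\theta_\ell^2\le v(\vartheta)\mathcal I(\dot\vartheta)$.

The sequence $\dot\theta$ belongs to $\mathcal X_{2K}$, with transition matrix $\left(\begin{smallmatrix}G&\dot G\\0&G\end{smallmatrix}\right)$. The $h\times h$ matrix $(\dot\theta_{i+j-1})$ thus has rank at most $2K$, and its squared Frobenius norm is at most $h\sum_\ell\dot\theta_\ell^2$. Its main antidiagonal sums to $h\dot\theta_h$, and this sum is bounded by the nuclear norm. Therefore

$$h^2\dot\theta_h^2\le2Kh\sum_\ell\dot\theta_\ell^2\le2Kh\,v(\vartheta)\mathcal I(\dot\vartheta).\qquad∎$$

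### B.4 Proof of Proposition 4.1

Write $Z^{(i)}=Y^{(i)}-x$.

*Step 1: the filter.* For any orthogonal projection $\Pi$, the map $\mathcal L_\Pi$ is a convolution with transfer function

$$J_\Pi(\omega)=N^{-1}\|\Pi(1,e^{\mathrm i\omega},\dots,e^{\mathrm i(N-1)\omega})'\|^2.$$

This function takes values in $[0,1]$ and has average $\operatorname{rank}(\Pi)/N$. Hence $\|\mathcal L_\Pi\|_{\rm op}\le1$, and the squared filter coefficients sum to at most $\operatorname{rank}(\Pi)/N$. In particular $\|\mathcal B\|_{\rm op}\le1$, so $\tilde U$ is well defined, and

$$E(\mathcal L_\Pi Z^{(2)})_0^2\le2vK/N. \tag{B.7}$$

*Step 2: the residual signal.* Let $d=\mathcal L_{\Pi^\perp}x$. It is a linear combination of shifts of $x$, so it has the form required by Lemma 4.1, with the same $G$.

Since $\mathcal H(x)$ has rank at most $K$, the $(K+1)$-th singular value of $\mathcal H(Y^{(1)})$ is at most $\|\mathcal H(Z^{(1)})\|_{\rm op}$. Thus $\|\Pi^\perp\mathcal H(x)\|_{\rm op}\le2\|\mathcal H(Z^{(1)})\|_{\rm op}$. The Cauchy–Schwarz inequality and the rank bound give

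$$\|d\|^2\le N^{-1}\|\Pi^\perp\mathcal H(x)\|_F^2\le4KN^{-1}\|\mathcal H(Z^{(1)})\|_{\rm op}^2.$$

Up to a permutation of columns, $\mathcal H(Z^{(1)})$ is a submatrix of a circulant of size $M=4N-3$. Its norm is therefore at most the largest modulus of $M$ discrete Fourier coefficients. Each coefficient $\hat Z$ is Gaussian with $E|\hat Z|^2\le s^2\equiv Mv/\eta$, which implies $E\exp\{|\hat Z|^2/(4s^2)\}\le\sqrt2$. By Jensen's inequality, the expected largest squared modulus is at most $4s^2\log(\sqrt2M)$. Since $M\le2h-1$,

$$E\|d\|^2\le64vK\log(3h)/\eta. \tag{B.8}$$

*Step 3: the error.* Condition on $Y^{(1)}$. Let $u=\mathcal Cd/\sigma$ and $\xi=(\mathcal BZ^{(2)}+\tilde U)/\sigma$, so that $\xi\sim N(0,I_N)$. Define

$$f(t)=E\operatorname{clip}_\tau(t+\xi_1),\qquad \operatorname{res}(t)=\operatorname{clip}_\tau(t)-\pi_\tau t.$$

Decompose

$$\operatorname{clip}_\tau(u_j+\xi_j)=\pi_\tau\xi_j+\operatorname{res}(\xi_j)+f(u_j)+\Delta_j.$$

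The $\Delta_j$ are independent and centered. They satisfy $E\Delta_j^2\le u_j^2$, because clipping is 1-Lipschitz. Also,

$$\sigma N^{-1/2}\sum_jE_{\tilde U}\xi_j=Z_h^{(2)}-(\mathcal L_\Pi Z^{(2)})_0.$$

It follows that

$$\begin{aligned}\hat x_h-x_h={}&E_{\tilde U}\Big[(1-\pi_\tau)Z_h^{(2)}-\frac\sigma{\sqrt N}\sum_j\operatorname{res}(\xi_j)-\frac\sigma{\sqrt N}\sum_jf(u_j)\Big]\\
&+\pi_\tau(\mathcal L_\Pi Z^{(2)})_0-\frac\sigma{\sqrt N}\sum_jE_{\tilde U}\Delta_j.\end{aligned}$$

The three terms in brackets are orthogonal. The third is constant, the first two are centered, and they are uncorrelated by Stein's identity because $E\operatorname{res}'(\xi_j)=0$.

Since $\operatorname{res}(\xi_1)$ is the residual from projecting $\operatorname{clip}_\tau(\xi_1)$ on $\xi_1$,

$$E\operatorname{res}(\xi_1)^2\le\min\{E\operatorname{clip}_\tau(\xi_1)^2,\ E(|\xi_1|-\tau)_+^2\}\le\min(\tau^2,e^{-\tau^2/2}).$$

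Lemma 4.1 gives $|\sum_jf(u_j)|\le K\tau$. By Jensen's inequality and $N\ge h/2$, the first line of the decomposition has second moment at most the expression in braces in (4.2).

The remaining two terms have root mean squares at most $(2vK/N)^{1/2}$ and $(E\|d\|^2/N)^{1/2}$. By (B.8), their sum is at most the last term of (4.2). Minkowski's inequality completes the proof. ∎

### B.5 Proof of Corollary 4.1

*The Gaussian bound.* Write $\kappa=K^2/h$. The chosen threshold gives $1-\pi_\tau\le e^{-\tau^2/2}=\kappa/(1+\kappa)\le\rho(\kappa)$. The expression in braces in (4.2) is therefore at most $12v\rho(\kappa)$. By (3.3) and $K\le\sqrt h$,

$$\rho(\kappa)\ge(K/h)\log(1+\sqrt h)\ge K\log(3h)/(3h).$$

The MSE in model (4.1) is thus at most $(\sqrt{12}+14\sqrt6)^2v\rho(\kappa)<1430\,v\rho(\kappa)$.

*Transfer to the feasible estimator.* The signal $x_T=\sqrt T\theta_T$ may diverge, so we use a coupling. Let $Z_T=\sqrt T(\hat\beta-\theta_T)$. By Skorokhod's representation theorem, we may assume $(Z_T,\hat V)\to(Z,V)$ almost surely. Run the procedure on both $(x_T+Z_T,\hat V)$ and $(x_T+Z,V)$.

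Given these inputs, the two laws of $Y^{(1)}-x_T$ are normal. Their total variation distance tends to zero, because $V$ is nonsingular. We can therefore couple the auxiliary draws so that the two values of $Y^{(1)}$ coincide with probability tending to one.

On that event the projections $\Pi$ coincide. The identity $Y=\eta Y^{(1)}+(1-\eta)Y^{(2)}$ shows that the two values of $Y^{(2)}$ differ by $(Z_T-Z)/(1-\eta)$. Clipping is Lipschitz in both its argument and its threshold. Hence, given $\Pi$, the estimator is uniformly continuous in $Y^{(2)}$ and in the covariance matrix near $V$, with a modulus that does not depend on $\Pi$.

The two estimates thus differ by $o_p(1)$. The MSE claim follows because the truncated loss is bounded and Lipschitz. The coverage claim follows from Chebyshev's inequality and $1430<C_0$. ∎

### B.6 Proof of Proposition 3.1

*Part (i).* Let $K=np+k$. Concavity gives $\rho(K^2/h)\le C\rho(k^2/h)$. If $K^2\le h$, the upper bounds follow from Corollary 4.1 and (2.3). Otherwise $\rho(K^2/h)\ge\log2$, and LP itself suffices.

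The lower bound for intervals is Corollary 3.1(i) with $\delta=(1-a)/2$. Now suppose an estimator has worst-case asymptotic MSE below $R$. By Markov's inequality, $\hat\theta\pm2\sqrt{R/T}$ has coverage at least $3/4$. Corollary 3.1(i) with $\delta=1/2$ gives $R\ge c\rho(k^2/h)$.

*Part (ii), sufficiency.* Let $k^2/h\to\infty$ and choose $q$ as in Appendix B.2. Give $\mu$ the uniform prior on $[-M,M]$. Center estimates and intervals at $\theta_h^0$, scale them by $\sqrt T$, and clip them to $[-M,M]$. Consider the losses

$$\min\{(\hat\mu-\mu)^2,B\}\qquad\text{and}\qquad1(\mu\notin\mathcal J)+\lambda|\mathcal J|,\quad\lambda=\phi(z_{1-a/2})/\sqrt{V_\infty}.$$

Clipping increases neither loss. Both losses are bounded and lower semicontinuous on compact action spaces.

By Proposition 3.2(i) and the reverse Fatou lemma, the limiting Bayes risks under $P_{\mu,T}$ are at most $\sup_\alpha\operatorname{aMSE}$ and $a+\lambda\sup_\alpha\operatorname{aLen}$, respectively, when the interval is robust. By (B.6), replacing $P_{\mu,T}$ with $Q_{\mu,T}$ changes these risks by an amount that vanishes as $h\to\infty$.

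For fixed $h$, take a subsequence in $T$ along which the action and the score converge jointly under $Q_{0,T}$. Le Cam's third lemma gives convergence under every $\mu$. By the asymptotic representation theorem (van der Vaart, 1998, Theorems 9.3 and 9.4), the limits are the laws of a randomized rule based on one observation $X\sim N(\mu,1/I_h)$. The limiting Bayes risk is therefore at least the minimal Bayes risk in this normal model.

Let $h\to\infty$ and then $M\to\infty$. The posterior is $N(X,V_\infty)$ truncated to $[-M,M]$, and its expected total variation distance from the untruncated law tends to zero. For the untruncated law, the optimal actions are $X$ and $X\pm z_{1-a/2}\sqrt{V_\infty}$. The latter is the set where the posterior density is at least $\lambda$. The minimal posterior losses are continuous in total variation, so the minimal Bayes risks tend to

$$E\min\{V_\infty\xi^2,B\},\quad\xi\sim N(0,1),\qquad\text{and}\qquad a+2\lambda z_{1-a/2}\sqrt{V_\infty}.$$

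Letting $B\to\infty$ and using $V_h\to V_\infty$ shows that both efficiencies tend to one.

*Part (ii), necessity.* Suppose $K^2/h\le\bar\kappa$ along a subsequence. Constants may now depend on $\bar\kappa$.

For $\tau\le1/2$ we have $\pi_\tau\ge\tau/2$, while the last two terms in braces in (4.2) are $O(\tau^2)$. The final term of (4.2) tends to zero for fixed $\eta$. Choosing first $\tau$ and then $\eta$ small gives a constant $c_1>0$ such that, for large $h$,

$$\sup_{x\in\mathcal X_K}E(\hat x_h-x_h)^2\le(1-c_1)V_h. \tag{B.9}$$

The coupling in Appendix B.5 then gives $\operatorname{eff}_{\rm MSE}\le1-c_1$.

For intervals we also need a fourth moment. Given $Y^{(1)}$, the sum $\sigma N^{-1/2}\sum_j\operatorname{clip}_\tau(u_j+\xi_j)$ has independent terms bounded by $\sigma N^{-1/2}$. By Lemma 4.1, its mean is at most $\sigma K/\sqrt N$ in absolute value. Hence $E(\hat x_h-x_h)^4\le CV_h^2$. This bound and (B.9) remain valid, with the same constants, when $V$ is multiplied by a positive number.

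Fix $\lambda\in(0,1/2]$. As in Step 1 of the estimator, split $Y$ into independent vectors $Y^A$ and $Y^B$ with covariances $V/\lambda$ and $V/(1-\lambda)$. Compute $\hat x_h$ from $Y^A$, and report $\lambda\hat x_h+(1-\lambda)Y_h^B$. The error divided by $\sqrt{V_h}$ is

$$\sqrt\lambda\,e+\sqrt{1-\lambda}\,\xi,$$

where $\xi\sim N(0,1)$ is independent of $e$, $Ee^2\le1-c_1$, and $Ee^4\le C$.

The function $f(b)=P(|b+\sqrt{1-\lambda}\,\xi|>z_{1-a/2})$ is even. Uniformly in $\lambda\le1/2$, it has $f''(0)\ge c$ and a bounded fourth derivative. If $e$ were standard normal, $Ef(\sqrt\lambda e)$ would equal $a$. Comparing Taylor expansions gives

$$Ef(\sqrt\lambda e)\le a-cc_1\lambda/2+C\lambda^2.$$

For a small fixed $\lambda$, this is at most $a-c_2$ for some $c_2>0$. The standardized error has density at most one. The critical value $z_{1-a/2}-c_2/4$ therefore still gives noncoverage at most $a-c_2/2$.

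Finally, generate the first split using $\hat V^{1/2}$ and $V^{1/2}$ times a common standard normal vector. The coupling in Appendix B.5 then applies to $Y^A$, so the feasible interval is robust. Hence $\operatorname{eff}_{\rm CI}$ is bounded away from one along the subsequence. ∎

### B.7 Proof of Proposition 4.2

If $K>N$, LP suffices, so assume $K\le N$. We identify a filter with its transfer function, and write $\|J\|_2$ for the $\ell^2$ norm of its coefficients.

We claim that there is a filter $J_0$ of degree below $N$, depending only on $(N,K)$, such that

$$\|J_0\|_2^2\le\frac{CK\log N}N,\qquad|d_0-(J_0d)_0|^2\le\frac CN\|d\|^2. \tag{B.10}$$

The second bound is to hold for every $d$ as in Lemma 4.1 whose matrix $G$ has at most $np$ eigenvalues outside $[0,\infty)$.

Given the claim, take $\eta=1/2$ and estimate $x_h$ by

$$(\mathcal L_\Pi Y^{(2)})_0+(J_0\mathcal L_{\Pi^\perp}Y^{(2)})_0.$$

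By (B.7), (B.8), and (B.10), its MSE is at most $CvK\log(h)/h$. The coupling in Appendix B.5 and Chebyshev's inequality give both conclusions.

It remains to prove (B.10). By perturbing the real Schur form of $G$, we may assume that its eigenvalues are distinct and nonzero, with at most $np$ of them not positive. Extend $d$ to $\mathbb Z$. It lies in $\mathcal S_+ +\mathcal S_c$, where $\mathcal S_+$ is spanned by the powers of the positive eigenvalues and $\mathcal S_c$ is the real space generated by the others.

Both spaces are shift-invariant. For such a space $\mathcal S$, form the filter of Appendix B.4, Step 1, from the projection onto the restrictions of $\mathcal S$ to $M$ consecutive dates. This filter has degree below $M$ and reproduces every element of $\mathcal S$.

Let $J_c$ be this filter for $\mathcal S_c$ with length $\lfloor N/4\rfloor$, so that $\|J_c\|_2^2\le C/N$. Let $J_+$ be this filter for $\mathcal S_+$ with length $M=\lfloor N/(4s)\rfloor$, where $s=\lceil\log_2N\rceil$.

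We next show that $J_+$ is small away from frequency zero. A nonzero real exponential sum with $K$ terms has fewer than $K$ real zeros. Applying this to $f\in\mathcal S_+$ and to its derivative splits the $M$ dates into at most $2K$ blocks on which $f$ is monotone and has one sign.

For $0<|\omega|\le\pi$, a sum of $j$ consecutive terms $e^{\mathrm i\omega t}$ has modulus at most $\min\{j,\pi/|\omega|\}$. Summation by parts therefore bounds $|\sum f_te^{\mathrm i\omega t}|$ on a block by the sum of the $\lceil\pi/|\omega|\rceil$ largest values of $|f_t|$ in that block. Two applications of the Cauchy–Schwarz inequality give

$$\Big|\sum_{t=0}^{M-1}f_te^{\mathrm i\omega t}\Big|^2\le\frac{4\pi K}{|\omega|}\sum_{t=0}^{M-1}f_t^2.$$

Treating real and imaginary parts separately, we get $J_+(\omega)\le8\pi K/(M|\omega|)$. In particular, $J_+^s\le1/N$ when $|\omega|\ge b\equiv16\pi K/M$.

If $2b\ge\pi$, take $J_0=1$. Otherwise let $J_0$ be the indicator of $[-2b,2b]$ smoothed with the Fejér kernel of degree $\lfloor N/4\rfloor$. In either case, $0\le J_0\le1$ and $\|J_0\|_2^2\le Cb\le CK\log(N)/N$. Moreover $1-J_0\le C/(Nb)$ on $[-b,b]$.

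The filter $J=1-(1-J_+^s)(1-J_c)$ reproduces $d$ and satisfies $0\le J\le J_+^s+J_c$. Hence $d_0-(J_0d)_0=((1-J_0)Jd)_0$. The filter $(1-J_0)J$ has degree below $N$, and since $Nb\ge1$,

$$\|(1-J_0)J\|_2^2\le C\Big\{\frac b{(Nb)^2}+\frac1{N^2}+\|J_c\|_2^2\Big\}\le\frac CN.$$

The Cauchy–Schwarz inequality now gives (B.10). ∎
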